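\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Constructing $\eta$-mixing processes with prescribed dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eta$-mixing coefficients of a process measure how much the law of the distant future can change when the last letter of an observed word is changed. Kontorovich showed that on finite sequences they can be prescribed almost at will. We ask which dynamical systems are compatible with their decay.

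We show that an ergodic automorphism of finite positive entropy has a finite generator whose $\eta$-mixing coefficients tend to zero, uniformly over all observed words, if and only if it is a Kolmogorov automorphism. Any alphabet $\Omega$ with at least three letters and with $\log|\Omega|$ above the entropy may be used. On such an alphabet, the construction represents every ergodic automorphism of positive entropy by a $g$-measure with a continuous, strictly positive $g$. In the other direction, a stationary finite-state process whose coefficients are $O(k^{-a})$ for some $a>(\sqrt5-1)/2$ is isomorphic to a Bernoulli shift.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}

A mixing condition is a property of a process, and it can be lost when the process is recoded. One may therefore ask which measure-preserving systems have \emph{some} coding that satisfies a given condition. For absolute regularity and for $\phi$-mixing the answer is classical. By the theorem of Friedman and Ornstein \cite{FO}, stationary finite-state processes with either property generate only Bernoulli shifts; see \cite[Section 2.7]{Bradley} for background. This paper answers the question for $\eta$-mixing.

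Let $X=(X_t)_{t\in\Z}$ be a stationary process with values in a finite set $\Omega$. For $1\le i<j$, put
\begin{equation}\label{eq:eta}
\etab_{ij}=\max_{y,w,w'}\TV{\calL(X_j^\infty\mid X_1^i=yw)-\calL(X_j^\infty\mid X_1^i=yw')},
\end{equation}
where $y\in\Omega^{i-1}$ and $w,w'\in\Omega$ are such that $yw$ and $yw'$ have positive probability. Let
\[
\etab(k)=\sup_{i\ge1}\etab_{i,i+k}.
\]
By analogy with the other mixing conditions, we call $X$ \emph{$\eta$-mixing} if $\etab(k)\to0$. No summability is included in this term.

These coefficients arose in the study of concentration of measure, in the work of Marton \cite{Marton}, Samson \cite{Samson}, Chazottes et al.\ \cite{CCKR}, and Kontorovich and Ramanan \cite{KR}. There the future is cut off at a finite time $n$, and (\ref{eq:eta}) is the increasing limit of those coefficients as $n\to\infty$. The row sums of the matrix $(\etab_{ij})$ bound the fluctuations of Hamming-Lipschitz functions.

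Kontorovich \cite{Kont} solved the inverse problem on finite sequences: any strictly upper-triangular matrix with entries in $[0,1]$ that are nonincreasing along the rows above the diagonal is attained. He also built processes with arbitrarily slow mixing rates, and asked about smaller state spaces. His processes are not stationary, and their state space is uncountable.

For stationary finite-state processes, decay of the coefficients does restrict the dynamics. If $E\in\sigma(X_j^\infty)$, then revealing $X_1,\dots,X_i$ one at a time gives
\begin{equation}\label{eq:telescope}
|\P(E\mid X_1^i)-\P(E)|\le\sum_{l=1}^i\etab_{lj}.
\end{equation}
Thus $\sum_k\etab(k)<\infty$ implies $\phi$-mixing, and hence the Bernoulli property. Mere convergence to zero implies a trivial tail, that is, the Kolmogorov property. Like $\phi$-mixing, however, $\eta$-mixing is a condition on \emph{every} word, however improbable, so one might expect it to imply a good deal more.

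\subsection{Main results}

Our main result, Theorem \ref{thm:K}, says that up to isomorphism it implies nothing more. Every Kolmogorov automorphism $T$ of finite positive entropy has an $\eta$-mixing generator, on any alphabet with $|\Omega|\ge3$ and $\log|\Omega|>h(T)$. In particular, there are $\eta$-mixing processes on three letters which no invertible recoding makes $\phi$-mixing (Corollary \ref{cor:nonB}).

This is derived from Theorem \ref{thm:main}, which applies to every ergodic automorphism of positive entropy, under the same conditions on $\Omega$. It provides a generator whose conditional law given the past is a continuous, strictly positive function $g$ of the past, and for which $\etab_{i,i+k}\to0$ as $\min(i,k)\to\infty$. So the decay of the matrix away from its first rows is compatible with any ergodic dynamics of finite positive entropy. It is the decay along each fixed row that detects the Kolmogorov property.

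A rate of decay does carry further information, even when it is far from summable. Theorem \ref{thm:fast} shows that $\etab(k)=O(k^{-a})$ with $a>(\sqrt5-1)/2$ forces the Bernoulli property. We do not claim that this exponent is optimal.

The closest earlier results known to us concern continuous $g$-functions, also called uniform martingales. Kalikow, Katznelson and Weiss \cite{KKW} extended every zero-entropy system to such a process, using a generator that can be predicted through a noisy scanner. Kalikow \cite{Kalikow} treated all aperiodic systems with an \emph{infinite} alphabet, and obtained an isomorphism under positive entropy and the weak Pinsker property. Under the same property, Thouvenot \cite{Th08} constructed finite generators whose two-sided tail is the Pinsker algebra. Austin \cite{Austin} has since proved that the weak Pinsker property always holds. None of these results bounds the coefficients (\ref{eq:eta}).

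Our construction splits off Bernoulli factors from $T$ one after another, leaving factors $\calY_1\supset\calY_2\supset\cdots$ of ever smaller entropy. Time is divided into sparse layers, and layer $n$ transmits $\calY_n$ ahead of time through a channel with a small bias. Layer $n$ has no direct access to $\calY_{n+1}$: it reads that factor from the \emph{observed past} of layer $n+1$, with a decoder that is insensitive to single letters. Given the past, a letter in a low layer is therefore no evidence about the high layers, even after an atypical word. A letter in a high layer is only weak evidence about anything. A hierarchy of weak signals, each read off a long stretch of the past, also underlies the example of Bramson and Kalikow \cite{BK}.

\subsection{Notation}

We write $X_s^t$ or $X[s,t]$ for $(X_s,\dots,X_t)$, and $X_{\le t}$ for the past up to time $t$. If a process already has a subscript, time goes in parentheses. Total variation is half the $\ell_1$ distance, $\KL$ is relative entropy, $H$ is Shannon entropy, $I$ is mutual information and $h$ is entropy rate. Logarithms are natural.

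An \emph{automorphism} is an invertible measure-preserving map of a standard probability space. A \emph{generator} of $T$ is a stationary process whose shift is isomorphic to $T$. A \emph{coding} is a measurable map that commutes with the shift. The one-point system counts as a Bernoulli shift. An ergodic automorphism of finite entropy is \emph{Kolmogorov} if the tail $\bigcap_j\sigma(X_j^\infty)$ is trivial for one, or equivalently every, finite generator $X$.

For jointly stationary processes $V$ and $V'$, we say that $V'$ \emph{can be sampled from} $V$ if $(V,V')$ has the law of $(V,\Phi(V,U))$, where $\Phi$ is a coding and $U$ is an i.i.d.\ sequence independent of $V$.

\section{Constructions and proofs}

Besides the Rokhlin lemma and the Shannon--McMillan theorem, we use the following facts from ergodic theory.
\begin{itemize}
\item[(F1)] For each $\eps>0$, every ergodic automorphism is isomorphic to the product of a Bernoulli shift and an automorphism of entropy less than $\eps$. This is the weak Pinsker property (Austin \cite{Austin}).
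\item[(F2)] An ergodic automorphism of finite entropy has a finite generator (Krieger \cite{Krieger}). Bernoulli shifts of equal entropy are isomorphic (Ornstein \cite{OBook}).
\item[(F3)] If $(V,V')$ is ergodic and finite-valued, and $V'$ can be sampled from $V$, then $(V,V')$ is isomorphic to the product of $V$ and a Bernoulli shift. This is the factor theorem of Thouvenot's relative isomorphism theory \cite{Th75}.
\item[(F4)] If $T_1,T_2$ are ergodic automorphisms of finite entropy, $C$ is a Bernoulli shift of finite entropy, and $T_1\times C\cong T_2\times C$, then $T_1\cong T_2$. Thouvenot \cite{Th08} proved this for systems with the weak Pinsker property, which (F1) supplies.
\end{itemize}

These facts let us identify a system without exhibiting an isomorphism.

\begin{lemma}\label{lem:iso}
Let $(V,V')$ be ergodic and finite-valued, with $h(V)=h(V')$. If each of $V,V'$ can be sampled from the other, then $V\cong V'$.
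\end{lemma}

\begin{proof}
By (F3), $V\times C\cong(V,V')\cong V'\times C'$ for Bernoulli shifts $C,C'$. These have the same finite entropy, so $C\cong C'$ by (F2). Now apply (F4).
\end{proof}

Until the end of the proof of Theorem \ref{thm:main}, fix an alphabet $\Omega=\{0\}\cup\Omega'$ with $0\notin\Omega'$ and $d=|\Omega'|\ge2$, and an ergodic automorphism $T$ with $0<h(T)<\log(d+1)$.

We first divide time into layers. Let $(R_t)$ be i.i.d.\ with $\P(R_t=1)=p$ and $\P(R_t=0)=1-p$. The process we construct will have $X_t=0$ exactly when $R_t=0$. Fix an integer $G\ge1$. If exactly $m$ consecutive zeros of $R$ immediately precede time $t$, give $t$ the \emph{label} $\max(m-G,0)$. \emph{Layer $n$} consists of the times $t$ with label $n$ and $R_t=1$. Its indicator is denoted by $I_n(t)$, and $p_n=\E I_n(t)>0$. For $n\ge1$, $I_n(t)$ is determined by $R[t-G-n-1,t]$.

Writing $H(p)$ for the binary entropy, we choose $p\in(0,1)$ and $G$ so that
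\begin{equation}\label{eq:pG}
H(p)+(p-p_0)\log d<h(T)<H(p)+p_0\log d.
\end{equation}
To see that this is possible, note that $H(p)+p\log d$ increases from $0$ to $\log(d+1)$ on $[0,d/(d+1)]$. Just to the right of the point where it equals $h(T)$, we have $H(p)<h(T)<H(p)+p\log d$. Moreover, $p_0\to p$ as $G\to\infty$.

Each layer $n\ge1$ serves as a noisy channel. Let $\chi:\Omega\to\{0,\pm1\}$ equal $1$ at one letter of $\Omega'$, $-1$ at another, and $0$ elsewhere. For $|v|\le1/2$, define a law on $\Omega'$ by
\[
\nu_v(w)=\frac{1+v\chi(w)}{d}.
\]
Fix a measurable $\Lambda$ such that $\Lambda(v,U)$ has law $\nu_v$ when $U$ is uniform on $[0,1]$. Let $U_n(t)$, for $n\ge0$ and $t\in\Z$, be independent uniform variables, independent of $R$. Put $\eps_n=2^{-n}$. Given a \emph{signal} $s:\Z\to[-1,1]$, the \emph{output} of layer $n$ is
\[
\xi_n^{s}(t)=I_n(t)\,\chi\bigl(\Lambda(\eps_ns(t),U_n(t))\bigr).
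\]
For deterministic $s$ we have $\E\xi_n^s(t)=\kappa_ns(t)$, where $\kappa_n=2p_n\eps_n/d\le1$. Set
\[
h_n=\frac{\kappa_n^2}{2000\,(G+n+2)}.
\]

The next lemma is a form of Shannon's random coding argument. It transmits a process of entropy below $h_n$ ahead of time, to a decoder that barely depends on any one letter.

\begin{lemma}\label{lem:code}
Let $n\ge1$, and let $S$ be an ergodic process on a finite alphabet $\Sigma$, independent of $(R,U_n)$, with $0<h(S)<h_n$. For every integer $r\ge1$ and every $\delta>0$ there are an integer $\ell\ge2r$, a $\{0,\pm1\}$-valued coding $f$ of $S$, and functions $\psi_z:\{0,\pm1\}^\ell\to[0,1]$, $z\in\Sigma^{2r+1}$, such that
\begin{itemize}
\item[(a)] $\sum_z\psi_z\le1$;
\item[(b)] $\sum_z|\psi_z(x)-\psi_z(x')|\le\delta/\sqrt\ell$ whenever $x$ and $x'$ differ in one coordinate;
\item[(c)] $\psi_{S[-r,r]}\bigl(\xi_n^f[-\ell,-1]\bigr)=1$ with probability at least $1-\delta$.
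\end{itemize}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_n$ and $m=G+n+2$. We take $\ell=2L$, with $L>r$ sufficiently large.

By the Shannon--McMillan theorem, $S[-2L,2L]$ lies with probability at least $1-\delta/3$ in a set of at most $e^{5h_nL}$ words. Let $\calW$ be the set of their subwords of length $3L$, so that $|\calW|\le e^{6h_nL}$. We choose codewords $c_u:\{0,\dots,L-1\}\to\{\pm1\}$, $u\in\calW$, extended by zero to $\Z$, such that
\begin{equation}\label{eq:corr}
\Bigl|\sum_tc_u(t)c_{u'}(t+j)\Bigr|\le L/8\qquad\text{unless $u=u'$ and $j=0$.}
\end{equation}
Independent fair signs will do. Indeed, the nonzero terms of each such sum are independent fair signs. This holds also for $u=u'$ and $j\ne0$, because the edges $\{t,t+j\}$ form a forest. By Hoeffding's inequality, (\ref{eq:corr}) fails with probability at most $4Le^{12h_nL-L/128}<1$.

By the Rokhlin lemma, there is a coding of $S$ which marks \emph{starting times}, at least $L$ apart, so that a given interval of $L$ times contains one with probability at least $1-\delta/3$. If $j$ is a starting time and its \emph{message} $u=S[j,j+3L-1]$ belongs to $\calW$, put $f(j+t)=c_u(t)$ for $0\le t<L$. Put $f=0$ elsewhere.

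A \emph{candidate} is a pair $(j,u)$ with $-2L\le j<-L$ and $u\in\calW$. Its score on $x=x[-2L,-1]$ is
\[
Z_{j,u}(x)=\sum_{t=0}^{L-1}x(j+t)c_u(t).
\]
Define
\[
\zeta_{j,u}(x)=\min\Bigl\{1,\ \frac{2}{\kappa L}\Bigl(Z_{j,u}(x)-\max_{(j',u')\ne(j,u)}Z_{j',u'}(x)\Bigr)^+\Bigr\}.
\]
The word $u$, placed so as to start at $j$, covers $[-r,r]$. Let $\psi_z$ be the sum of $\zeta_{j,u}$ over the candidates for which it reads $z$ there.

For each $x$, at most one $\zeta_{j,u}(x)$ is nonzero, which gives (a). Changing one coordinate of $x$ changes each score by at most $2$, and each $\zeta_{j,u}$ by at most $8/(\kappa L)$. The sum in (b) is therefore at most $16/(\kappa L)$, which is less than $\delta/\sqrt{2L}$ for large $L$.

With probability at least $1-2\delta/3$, some candidate consists of a starting time and its message. Condition on a realization of $S$ with this property, and take $x=\xi_n^f[-2L,-1]$. The true candidate has mean score $\kappa L$. An interval of length $L$ meets at most two transmitted codewords, so by (\ref{eq:corr}) every other candidate has mean score at most $\kappa L/4$.

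The terms of a score lie in $[-1,1]$, and those in one residue class modulo $m$ are independent. H\"older's inequality over the classes and Hoeffding's lemma give $\E e^{b(Z-\E Z)}\le e^{mLb^2/2}$ for each score $Z$ and all real $b$. Hence the probability that some score deviates from its mean by more than $\kappa L/8$ is at most
\[
2L\exp\Bigl(6h_nL-\frac{\kappa^2L}{128m}\Bigr)<\delta/3.
\]
Otherwise the true candidate leads by at least $\kappa L/2$, so its $\zeta$ equals $1$. This proves (c).
\end{proof}

Next we decompose $T$. Let $\calY_0$ be its full $\sigma$-algebra. Applying (F1) repeatedly, we obtain invariant $\sigma$-algebras $\calY_0\supset\calY_1\supset\cdots$ and finite-valued i.i.d.\ processes $B_0,B_1,\dots$ such that
\begin{equation}\label{eq:chain}
\calY_n=\calY_{n+1}\vee\sigma(B_n),\qquad B_n\text{ is independent of }\calY_{n+1},\qquad 0<h(\calY_{n+1})<h_{n+1}.
\end{equation}
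To keep the entropies positive, split the Bernoulli factor in two by (F2) and, if necessary, add a small part of it to $\calY_{n+1}$. Let $S_n$ be a finite-valued process generating $\calY_n$, and write $B=(B_n)_{n\ge0}$. We take $(R,U)$ independent of $\calY_0$. All the processes below are codings of $(S_0,R,U)$, so they are jointly stationary and ergodic.

We define by induction a \emph{target signal} $f_n$ for layer $n$, which is a $\{0,\pm1\}$-valued coding of $S_n$. Start with $f_1=0$. Given $f_n$ and $\ell_1,\dots,\ell_{n-1}$, put
\[
\delta_n=\frac{4^{-n}}{\ell_1\cdots\ell_{n-1}}.
\]
By (\ref{eq:chain}), there is an $r_n$ for which each of the following holds with probability at least $1-\delta_n$:
\begin{align}
f_n(0)&=\varphi_n\bigl(S_{n+1}[-r_n,r_n],\,B_n[-r_n,r_n]\bigr),\label{eq:approx1}\\
S_0(0)&=\varphi_n'\bigl(S_{n+1}[-r_n,r_n],\,B_0,\dots,B_n\bigr).\label{eq:approx2}
\end{align}
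Here $\varphi_n$ and $\varphi'_n$ are suitable measurable functions, and $\varphi_n$ has values in $\{0,\pm1\}$. We shift the time index of $B_n$, which preserves (\ref{eq:chain}), so that $\varphi_n$ reads $B_n[-2r_n,0]$. Apply Lemma \ref{lem:code} to layer $n+1$, with $S=S_{n+1}$, $r=r_n$ and $\delta=\delta_n$. This gives $\ell_n$, the next target $f_{n+1}$, and functions $\psi_z$. Define
\[
F_n(x,b)=\sum_z\psi_z(x)\,\varphi_n(z,b)\in[-1,1],
\]
regarding $b$ as a word indexed by $[-\ell_n,0]$. By Lemma \ref{lem:code}(b),
\begin{equation}\label{eq:lip}
|F_n(x,b)-F_n(x',b)|\le\delta_n/\sqrt{\ell_n}\qquad\text{if $x,x'$ differ in one coordinate.}
\end{equation}
The signal that layer $n$ actually uses is computed by $F_n$ from the output of layer $n+1$.

\begin{lemma}\label{lem:exist}
There are processes $s_n$ and $\xi_n$, $n\ge1$, satisfying
\begin{equation}\label{eq:rec}
\xi_n=\xi_n^{s_n},\qquad s_n(t)=F_n\bigl(\xi_{n+1}[t-\ell_n,t-1],\,B_n[t-\ell_n,t]\bigr),
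\end{equation}
with the following properties.
\begin{itemize}
\item[(a)] $\xi_n(t)$ and $s_n(t)$ are determined by $\calY_n$ and the variables $R_u$, $U_m(u)$ with $u\le t$ and $m\ge n$.
\item[(b)] $S_0$ is a coding of $B$ and $(\xi_n)_{n\ge1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi_n$ be the random map $\xi_{n+1}\mapsto\xi_n$ given by (\ref{eq:rec}), and let $\xi_n^*=\xi_n^{f_n}$. Put $\operatorname{dist}(\xi,\xi')=\P(\xi(0)\ne\xi'(0))$. Then
\[
\operatorname{dist}(\Phi_n\xi^*_{n+1},\xi_n^*)\le2\delta_n,\qquad
\operatorname{dist}(\Phi_n\xi,\Phi_n\xi')\le\ell_n\operatorname{dist}(\xi,\xi').
\]
The first bound follows from (\ref{eq:approx1}) and Lemma \ref{lem:code}(c), and the second from stationarity.

For $N\ge n$, let $\xi_{n,N}=\Phi_n\cdots\Phi_{N-1}\xi_N^*$. We have
\[
\operatorname{dist}(\xi_{n,N+1},\xi_{n,N})\le2\ell_n\cdots\ell_{N-1}\delta_N=2\cdot4^{n-N}\delta_n.
\]
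By the Borel--Cantelli lemma, each $\xi_{n,N}(t)$ is almost surely eventually constant in $N$. The limits $\xi_n$ satisfy (\ref{eq:rec}), since $\Phi_n$ has finite range. They satisfy (a) because every $\xi_{n,N}$ does.

Summing the last bound gives $\operatorname{dist}(\xi_n,\xi_n^*)\le3\delta_n$. So $\xi_{n+1}$ and $\xi_{n+1}^*$ agree on $[-\ell_n,-1]$ except with probability $3\ell_n\delta_{n+1}\le\delta_n$. By Lemma \ref{lem:code}(c) and (\ref{eq:approx2}), $S_0(0)$ equals a function of $(\xi_{n+1},B)$ except with probability $3\delta_n$. Letting $n\to\infty$ gives (b).
\end{proof}

We can now define the process. For a strictly positive law $\lambda$ on $\Omega'$, let
\begin{equation}\label{eq:X}
X_t=\begin{cases}
0,&R_t=0,\\
\text{a letter of law $\lambda$, determined by $U_0(t)$},&t\text{ in layer }0,\\
\Lambda(\eps_ns_n(t),U_n(t)),&t\text{ in layer }n\ge1.
\end{cases}
\end{equation}
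Both $R$ and $\xi_n(t)=I_n(t)\chi(X_t)$ can be read from $X$ by rules of finite range that look only at the past and present. We use these rules to define labels and outputs for arbitrary sequences over $\Omega$.

By Lemma \ref{lem:exist}(a), the noise $(R,U)$ after time $t$ is independent of $(X_{\le t},B)$. Given $X_{\le t}$ and $B$, the future of $X$ is thus obtained by running (\ref{eq:rec}) and (\ref{eq:X}) with fresh noise. We still need the conditional law of the hidden processes $B_n$. For this we use the standard regenerative construction of chains whose transition probabilities are bounded below; see \cite{CFF}.

\begin{lemma}\label{lem:post}
\leavevmode
\begin{itemize}
\item[(a)] For each $u\in\Z\cup\{\infty\}$, the processes $B_0,B_1,\dots$ are conditionally independent given $X_{\le u}$. For finite $u$, the variables $B_n(t)$, $t>u$, are conditionally independent of the $B_n(t)$, $t\le u$, and keep their i.i.d.\ law.
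\item[(b)] $B$ can be sampled from $X$.
\item[(c)] For each $n\ge1$, $\calL(B_n[-\ell_n,0]\mid X_{\le-1}=x)$ has a version that is defined and continuous at every past $x$.
\end{itemize}
\end{lemma}

\begin{proof}
The process $B_0$ is independent of $(X,B_1,B_2,\dots)$. So fix $n\ge1$, write $\ell=\ell_n$, and let $\pi$ be the law of $B_n(0)$. Let $\calH$ be generated by $\calY_{n+1}$, $R$, the $B_m$ with $m<n$, and the $U_m$ with $m\ne n$. It is independent of $(B_n,U_n)$. It determines every $B_m$ with $m\ne n$ and, by Lemma \ref{lem:exist}(a), all the letters in the layers above $n$.

Let $V_t=X_t$ if $t$ is in layer $n$, and $V_t=0$ otherwise. The lower layers up to time $u$ are determined by $\calH$ and $V_{\le u}$. Therefore
\[
\calK_u:=\calH\vee\sigma(V_{\le u})=\calH\vee\sigma(X_{\le u}).
\]
Given $\calH$ and $B_n=b$, the $V_t$ are independent. As a function of $b$, the likelihood of the observed $V_t$ is proportional to
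\[
e_t(b)=1+\eps_n\xi_n(t)\,F_n\bigl(\xi_{n+1}[t-\ell,t-1],\,b[t-\ell,t]\bigr)\in[1/2,3/2].
\]
The function $e_t$ is determined by $X[t-\ell-G-n-2,t]$.

For finite $u$, Bayes' formula shows that the conditional law of $B_n(t)$, given $\calK_u$ and the earlier values of $B_n$, is
\[
Q_{t,u}\bigl(b(t)\mid b[t-\ell,t-1]\bigr)\ \propto\ \pi(b(t))\sum_{b[t+1,u]}\ \prod_{v=t+1}^u\pi(b(v))\prod_{v=t}^ue_v(b).
\]
For $t>u$ this is just $\pi$. Only $e_t,\dots,e_{t+\ell}$ involve $b(t)$, and each varies by a factor of at most $3$. Hence
\begin{equation}\label{eq:doeblin}
Q_{t,u}\ge\theta\pi,\qquad\theta=3^{-\ell-1}.
\end{equation}
Let $Q_{t,\infty}=\lim_uQ_{t,u}$ where the limit exists, and $Q_{t,\infty}=\pi$ elsewhere. By martingale convergence, this is the corresponding conditional law for $u=\infty$. It also satisfies (\ref{eq:doeblin}), and the sequence of kernels $(Q_{t,\infty})_t$ is a coding of $X$.

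A chain with kernels $Q_{t,u}$ can be run from i.i.d.\ noise as follows. At each time, with probability $\theta$, draw from $\pi$ without looking at the earlier values. Otherwise draw from $(Q_{t,u}-\theta\pi)/(1-\theta)$. After $\ell$ consecutive draws of the first kind, the chain has forgotten its earlier values. Such runs occur arbitrarily far in the past. So there is exactly one law of a two-sided sequence with these kernels, and it is sampled by starting from such runs.

This law is $\calL(B_n\mid\calK_u)$, and it depends only on $X_{\le u}$. Hence $B_n$ is conditionally independent of $(B_m)_{m\ne n}$ given $X_{\le u}$. As this holds for every $n$, we get (a). Taking $u=\infty$, with independent noise for each $n$, gives (b).

For (c), note that the kernels $Q_{t,-1}$ are defined for every past. If two pasts agree on a long enough final stretch, their kernels agree for $t\ge-m$. Run with the same noise, the two chains then agree on $[-\ell,0]$ unless $[-m,-\ell-1]$ contains no run of the above kind. That event has probability tending to $0$ as $m\to\infty$.
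\end{proof}

\begin{lemma}\label{lem:g}
There is a continuous, strictly positive function $g$ such that, almost surely, $\P(X_0=w\mid X_{\le-1})=g(w\mid X_{\le-1})$ for all $w\in\Omega$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:post}(c), $\E[s_n(0)\mid X_{\le-1}=x]$ has a continuous version $\bar s_n(x)\in[-1,1]$. Let $n(x)$ be the label that the past $x$ gives to time $0$. Set $g(0\mid x)=1-p$ and, for $w\in\Omega'$,
\[
g(w\mid x)=\begin{cases}
p\lambda(w),&n(x)=0,\\
p\bigl(1+\eps_n\bar s_n(x)\chi(w)\bigr)/d,&n(x)=n\ge1,\\
p/d,&x=(\dots,0,0).
\end{cases}
\]
By (\ref{eq:X}), this is a version of the conditional law, and it is strictly positive. The label is locally constant away from the zero sequence. At the zero sequence, $g$ is continuous because $\eps_n\to0$.
\end{proof}

The following estimate is the purpose of the layered design.

\begin{lemma}\label{lem:forget}
There is a sequence $\gamma_k\to0$ such that, for almost every past $x$ and all $w,w'\in\Omega$,
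\[
\TV{\calL(X_k^\infty\mid X_{\le0}=xw)-\calL(X_k^\infty\mid X_{\le0}=xw')}\le\gamma_k.
\]
\end{lemma}

\begin{proof}
Fix $N\ge1$. We couple the two conditional laws in three steps.

\emph{The hidden processes.} Let $n=n(x)$. If $n=0$, the conditional law of $B$ given $xw$ is the same as that given $x$. If $n\ge1$, it is obtained from the law given $x$ by reweighting with $1+\eps_ns_n(0)\chi(w)$. Given $x$, this weight depends only on $B_n[-\ell_n,0]$.

If $n\le N$, Lemma \ref{lem:post}(a) shows that the reweighting does not change the joint law of the coordinates other than $B_n(t)$, $t\le0$. If $n>N$, the laws given $xw$ and given $xw'$ both dominate $1-2\eps_n$ times the law given $x$. They are then within $2\eps_n\le2^{-N}$ of each other.

In every case we can couple the two copies $b,b'$ of $B$ so that, with probability at least $1-2^{-N}$, they differ only in coordinates $B_m(t)$ with $m\le N$ and $t\le0$. Fix such a pair.

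\emph{The high layers.} Use the same $R_t$, $t\ge1$, in both copies, and let $\tau$ be the first $t\ge1$ with $R_t=1$. Generate the two letters at time $\tau$, and condition on them and on $R$. The two copies have the same labels after $\tau$. Up to time $\tau$, their outputs $\xi_m$ can differ only at the times $0$ and $\tau$.

List in order of time the letters after $\tau$ that belong to layers above $N$. If $t$ is in layer $m>N$, the conditional law of its letter given the earlier ones is $\nu_{\eps_ms_m(t)}$. The signal $s_m(t)$ depends only on $b_m=b'_m$ and on the output of layer $m+1$.

Evaluate the signals of the two copies at the same values of the earlier letters in the list. By (\ref{eq:lip}), they differ by at most $2\delta_m/\sqrt{\ell_m}$, and they are equal if $t>\tau+\ell_m$. For $|v|,|v'|\le1/2$,
\[
\KL(\nu_v\,\|\,\nu_{v'})\le\sum_{c\in\Omega'}\frac{(\nu_v(c)-\nu_{v'}(c))^2}{\nu_{v'}(c)}=\frac{2(v-v')^2}{d(1-v'^2)}\le\frac43(v-v')^2.
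\]
By the chain rule, the relative entropy between the laws of the two lists is at most
\[
\sum_{m>N}\ell_m\cdot\frac43\,\eps_m^2\cdot\frac{4\delta_m^2}{\ell_m}\le16^{-N}.
\]
Pinsker's inequality lets us couple the lists so that they coincide with probability at least $1-4^{-N}$.

\emph{The low layers.} Generate the remaining letters after $\tau$ with the same $U_0,\dots,U_N$ in both copies. Layer $0$ then agrees after $\tau$. Suppose that the lists coincide. By (\ref{eq:rec}), layer $N$ agrees after time $\tau+\ell_N$, layer $N-1$ agrees after time $\tau+\ell_N+\ell_{N-1}$, and so on.

The distance in the statement is therefore at most
\[
2^{-N}+4^{-N}+\P(\tau+\ell_1+\dots+\ell_N\ge k).
\]
The law of $\tau$ is geometric and does not depend on $x$. The infimum of this bound over $N$ is the required $\gamma_k$.
\end{proof}

We now assemble the pieces.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a finite set with at least three elements, and let $T$ be an ergodic automorphism with $0<h(T)<\log|\Omega|$. Then $T$ has an $\Omega$-valued generator $X$ with the following properties.
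\begin{itemize}
\item[(a)] The conditional law of $X_0$ given the past has a continuous, strictly positive version. In particular, every word has positive probability.
\item[(b)] There are sequences $\omega_i\to0$ and $\gamma_k\to0$ such that $\etab_{i,i+k}\le\omega_i+\gamma_k$ for all $i,k\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first choose $\lambda$ in (\ref{eq:X}). Let $X^\circ$ be $X$ with every letter of layer $0$ replaced by one fixed letter of $\Omega'$. Its law does not depend on $\lambda$, and given $X^\circ$ the letters of layer $0$ are i.i.d.\ with law $\lambda$. Consequently,
\[
h(X)=h(X^\circ)+p_0H(\lambda),\qquad H(p)\le h(X^\circ)\le H(p)+(p-p_0)\log d.
\]
By (\ref{eq:pG}), the number $(h(T)-h(X^\circ))/p_0$ lies in $(0,\log d)$. Take a strictly positive $\lambda$ with this entropy. Then $h(X)=h(T)$.

By construction, $X$ can be sampled from $S_0$. By Lemmas \ref{lem:post}(b) and \ref{lem:exist}(b), $S_0$ can be sampled from $X$. Lemma \ref{lem:iso} shows that $X$ is a generator of $T$, and Lemma \ref{lem:g} gives (a).

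Let $\omega_i$ be the supremum of $|\log g(w\mid x)-\log g(w\mid x')|$ over all $w$ and all pasts $x,x'$ that agree in their last $i-1$ places. By compactness, $\omega_i\to0$.

Fix $y\in\Omega^{i-1}$, and shift time so that $y$ ends at $-1$. Let $\mu_y$ be the law of $X_{\le-1}$ given $y$, and let $\mu_{yw}$ be its law given also $X_0=w$. The latter is $\mu_y$ reweighted by $g(w\mid\cdot)$, so $\mu_{yw}\ge e^{-\omega_i}\mu_y$ for every $w$. Now
\[
\calL(X_k^\infty\mid yw)=\int\calL(X_k^\infty\mid X_{\le0}=xw)\,\mu_{yw}(dx).
\]
The mixing measures for $w$ and $w'$ share the part $e^{-\omega_i}\mu_y$, on which Lemma \ref{lem:forget} applies. The remaining mass is $1-e^{-\omega_i}\le\omega_i$. This proves (b).
\end{proof}

\begin{rem}
The entropy conditions are needed. Property (a) forces positive entropy, and only the uniform i.i.d.\ process attains $\log|\Omega|$. The third letter is used to mark the layers independently of the signals they carry. Do two letters suffice when $h(T)<\log2$?
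\end{rem}

The characterization follows quickly.

\begin{theorem}\label{thm:K}
For an ergodic automorphism $T$ with $0<h(T)<\infty$, the following are equivalent.
\begin{itemize}
\item[(i)] $T$ is a Kolmogorov automorphism.
\item[(ii)] $T$ has a finite $\eta$-mixing generator.
\item[(iii)] For every finite $\Omega$ with $|\Omega|\ge3$ and $\log|\Omega|>h(T)$, $T$ has an $\Omega$-valued $\eta$-mixing generator under which every word has positive probability.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Assume (ii), and let $E$ be a tail event. Letting $j\to\infty$ in (\ref{eq:telescope}) shows that $E$ is independent of $X_1^i$ for every $i$. Hence $E$ is independent of itself, which gives (i).

Assume (i), and let $X$ be the generator from Theorem \ref{thm:main}. Its tail is trivial. For each cylinder event $C$, reverse martingale convergence gives
\[
\TV{\calL(X_j^\infty\mid C)-\calL(X_j^\infty)}=\frac{\E\,|\P(C\mid X_j^\infty)-\P(C)|}{2\P(C)}\longrightarrow0.
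\]
So $\etab_{i,i+k}\to0$ for each fixed $i$. Together with Theorem \ref{thm:main}(b), this yields $\limsup_k\etab(k)\le\sup_{i\ge m}\omega_i$ for every $m$. Let $m\to\infty$.
\end{proof}

\begin{corollary}\label{cor:nonB}
There is a stationary $\eta$-mixing process on three letters, giving positive probability to every word, that is not isomorphic to a Bernoulli shift. No finite-state process isomorphic to it is absolutely regular or $\phi$-mixing.
\end{corollary}

\begin{proof}
Ornstein \cite{OK} constructed a Kolmogorov automorphism that is not Bernoulli. By (F1), it is the product of a Bernoulli shift and an automorphism $T$ with $h(T)<\log3$. Then $T$ is Kolmogorov and not Bernoulli, and in particular $h(T)>0$. Apply Theorem \ref{thm:K}. The last assertion follows from \cite{FO}.
\end{proof}

\begin{rem}
For this process, $\max_{i<n}\sum_{j=i+1}^n\etab_{ij}=o(n)$, while its $\phi$-mixing coefficients $\phi_k$ are bounded away from zero. So the inequality $\frac12\sum_{k<n}\phi_k\le1+\max_{i<n}\sum_{j=i+1}^n\etab_{ij}$, recorded as a conjecture in \cite{Kont}, fails for large $n$ when $\phi_k$ is read as the coefficient of the infinite process.
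\end{rem}

Theorem \ref{thm:K} gives no rate, and our last result shows that for a non-Bernoulli system the rate cannot be chosen freely. The passage from concentration to the Bernoulli property is familiar from Marton and Shields \cite{MS}. We use the martingale method of \cite{CCKR,KR}, and feed the resulting concentration bound back into the estimate of the martingale increments.

\begin{theorem}\label{thm:fast}
Let $X$ be a stationary finite-state process with $\etab(k)=O(k^{-a})$ for some $a>(\sqrt5-1)/2$. Then $X$ is isomorphic to a Bernoulli shift.
\end{theorem}

\begin{proof}
We may assume that $a<1$. Since $1-a<a^2$, we can fix $b$ with
\begin{equation}\label{eq:b}
ab>1/2,\qquad b(1-a)<a/2.
\end{equation}
Let $L$ be large. Call a function on $\Omega^j$ \emph{Lipschitz} if changing one coordinate changes its value by at most $1$. Let $D\le L$ be the supremum of
\[
\bigl|\E[f(X_{i+1}^{i+j})\mid X_1^i=yw]-\E[f(X_{i+1}^{i+j})\mid X_1^i=yw']\bigr|
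\]
over $i\ge1$, $j\le L$, Lipschitz $f$, and words $yw,yw'$ of positive probability.

Condition on any finite word of positive probability, possibly empty, and let $f$ be a Lipschitz function of the next $j\le L$ letters. Each increment of its Doob martingale lies, conditionally, in an interval of length $1+D$. Hoeffding's lemma gives
\begin{equation}\label{eq:subg}
\log\E e^{t(f-\E f)}\le t^2\sigma^2/2\quad\text{for all real }t,\qquad\sigma=\sqrt L\,(1+D).
\end{equation}
By Jensen's inequality, it follows that for any event $E$ of probability $q$,
\begin{equation}\label{eq:event}
|\E[(f-\E f)\mathbf 1_E]|\le\sigma q\sqrt{2\log(1/q)}.
\end{equation}

We use this to bound $D$. Let $Z,Z'\in\Omega^j$ have the two conditional laws in the definition of $D$. Goldstein's maximal coupling theorem \cite{Goldstein} provides one coupling in which, for every $k\le j$, the probability that $Z[k,j]\ne Z'[k,j]$ equals the total variation distance between their laws. Let $\tau$ be the last index at which $Z$ and $Z'$ differ, or $0$ if there is none. Then $\P(\tau\ge k)\le\etab(k)$ and $|f(Z)-f(Z')|\le\tau$.

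Put $K=\lceil L^b\rceil$, $E=\{\tau>K\}$ and $q=\P(E)=O(L^{-ab})$. We bound $|f(Z)-f(Z')|$ by $\tau$ outside $E$. On $E$, we center both terms and use (\ref{eq:event}). The result is
\[
|\E f(Z)-\E f(Z')|\le\sum_{k\le K}\etab(k)+2\sigma q\sqrt{2\log(1/q)}+qD.
\]
Since $ab>1/2$, the last two terms sum to at most $(1+D)/2$ for large $L$. Taking the supremum yields $D=O(L^{b(1-a)})$, and so
\begin{equation}\label{eq:sigma}
\sigma=O\bigl(L^{1/2+b(1-a)}\bigr).
\end{equation}

Next we bound $J_L=I(X_{\le0};X_1^L)$. By stationarity,
\[
J_L=H(X_1^L)-Lh(X)=I(X_1^L;X_{L+1}^\infty)=\sum_{i=1}^LI(X_i;X_{L+1}^\infty\mid X_1^{i-1}).
\]
If at most $|\Omega|$ laws are pairwise within $\eta$ in total variation, they have a common part of mass at least $1-|\Omega|\eta$. By convexity of mutual information in the channel, the $i$th term above is therefore at most $\etab(L+1-i)\,|\Omega|\log|\Omega|$. Hence $J_L=O(L^{1-a})$.

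Let $\mu=\calL(X_1^L)$, and let $\bar d$ be the transportation distance for the normalized Hamming metric on $\Omega^L$. By (\ref{eq:subg}), the entropy inequality and Kantorovich duality, every law $\nu$ on $\Omega^L$ satisfies $L\,\bar d(\nu,\mu)\le\sigma\sqrt{2\KL(\nu\|\mu)}$. Thus (\ref{eq:sigma}) and (\ref{eq:b}) give
\[
\E\,\bar d\bigl(\calL(X_1^L\mid X_{\le0}),\mu\bigr)\le\frac{\sigma\sqrt{2J_L}}{L}=O\bigl(L^{b(1-a)-a/2}\bigr)\longrightarrow0.
\]
This is the very weak Bernoulli property. By Ornstein's theorem \cite{OBook}, $X$ is isomorphic to a Bernoulli shift.
\end{proof}

\begin{rem}
What is the critical exponent in Theorem \ref{thm:fast}? We have proved no positive lower bound for it. Our construction inherits its coding lengths from (F1), and we have no control over them.
\end{rem}

\end{document}
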